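# A Short Convergence Proof for Robust Matrix Factorization by Majorization Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin, Xu and Zha showed that their majorization minimization algorithm for $L_1$-norm matrix factorization has sufficient decrease and bounded iterates, and that all its accumulation points are stationary. In this paper, we give a short, self-contained proof of these results, with the same constants and no additional assumption. The idea is to eliminate the surrogate before taking any limit. What remains is one inequality between values of the objective function, from which stationarity follows by continuity. No subgradient, derivative of a surrogate or limit of surrogates is needed.

**Index Terms**—Matrix factorization, majorization minimization, stationary point

## 1 INTRODUCTION

Structure from motion and image recovery both call for fitting a low rank matrix to incomplete data with outliers. A standard model for this task is robust matrix factorization (RMF):

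$$\min_{U,V}\ H(U,V)=\|W\odot(M-UV^T)\|_1+\frac\lambda2\|U\|_F^2+\frac\lambda2\|V\|_F^2. \tag{1}$$

Here $M\in\mathbb R^{m\times n}$ holds the data, $W\in\{0,1\}^{m\times n}$ marks the observed entries, $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{n\times r}$ and $\lambda>0$. The product $\odot$ and the norm $\|\cdot\|_1$ are entrywise.

Lin et al. [1] solved (1) by a Majorization Minimization (MM) algorithm, named RMF-MM. Their main theorem states that every accumulation point of the iterates is stationary, although $H$ is neither convex nor smooth. We revisit this theorem and offer the following:

- (a) We prove Theorems 1 and 2 of [1] in full, without invoking any result from the literature. The whole proof is in Section 4.
- (b) Our proof of stationarity is independent of sufficient decrease. It also omits two steps of the shortest earlier proof that we know: matching the directional derivatives of the surrogate and the objective, and passing to the limit in the surrogates.
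- (c) The same lines give a global quadratic lower bound on $H$ at each accumulation point.

## 2 RELATED WORK

In this section, we review the existing proofs and identify the ideas that we borrow. The proofs closest to ours are of two kinds.

The first kind transfers a first-order condition from the surrogate to the objective. Lin et al. [1] showed that the two functions have equal directional derivatives at the current iterate. They then used subgradients to show that the steps vanish, and took a limit of directional derivatives (see Section 5.2). Xu et al. [2] relaxed the equality of derivatives to an asymptotic one. The shortest earlier proof known to us is that of Razaviyayn et al. [3, Theorem 1], which applies to RMF-MM once [1, Proposition 1] is available. It uses joint continuity of the surrogate to show that an accumulation point minimizes its own surrogate, and then applies the equality of derivatives.

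The second kind relies on variational analysis. Drusvyatskiy et al. [4, Corollary 3.3] treated general Taylor-like models by Ekeland's principle. They obtained stationarity in terms of the limiting subdifferential, which still has to be converted to the directional notion of [1]. Yao and Kwok [5] extended RMF-MM to non-convex losses by means of the Clarke subdifferential.

Our ingredients are all known. The two-sided bound (6) below appears in [1, (12), (13), (29)] and, with scalar weights, in [2]. Inequalities of type (7) occur in Nesterov's analysis of the modified Gauss–Newton method [6] and in Mairal [7, Lemma 2.3]. Mairal assumed a smooth approximation error, which RMF-MM does not have, and used the inequality to derive rates for convex objectives. Using monotonicity to avoid vanishing steps is taken from [3]. Our contribution is only the way these steps are combined. We have not found this proof written down, though the combination may be familiar to specialists.

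## 3 PROBLEM FORMULATION

We write $x=(U,V)$ for a point and $d=(A,B)$ for an increment. Let $\Lambda_u$ and $\Lambda_v$ be diagonal matrices whose diagonal entries are positive and satisfy

$$(\Lambda_u)_{ii}^2\ge\sum_j W_{ij},\qquad (\Lambda_v)_{jj}^2\ge\sum_i W_{ij}. \tag{2}$$

The weights chosen in [1] are of this form. They define a norm by

$$\|d\|_\Lambda^2=\|\Lambda_uA\|_F^2+\|\Lambda_vB\|_F^2. \tag{3}$$

Given $x_k=(U_k,V_k)$, deleting the term $AB^T$ from the residual in $H(x_k+d)$ leaves the convex function

$$J_k(d)=\|W\odot(M-U_kV_k^T-AV_k^T-U_kB^T)\|_1+\frac\lambda2\|U_k+A\|_F^2+\frac\lambda2\|V_k+B\|_F^2. \tag{4}$$

Starting from any $x_0$, RMF-MM iterates

$$F_k(d)=J_k(d)+\tfrac12\|d\|_\Lambda^2,\qquad d_k=\arg\min_d F_k(d),\qquad x_{k+1}=x_k+d_k. \tag{5}$$

The surrogate $F_k$ is strongly convex, so $d_k$ exists and is unique.

## 4 CONVERGENCE ANALYSIS

In this section, we prove the results of [1]. We use the same notion of stationarity.

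**Definition 1.** A point $x$ is *stationary* for $H$ if, for every $d$,

$$\nabla H(x;d):=\liminf_{\theta\downarrow0}\frac{H(x+\theta d)-H(x)}{\theta}\ge0 .$$

We begin by eliminating the surrogate.

**Proposition 1.** *For all $k$ and $d$,*

$$H(x_k+d)\le F_k(d)\le H(x_k+d)+\|d\|_\Lambda^2, \tag{6}$$

*and consequently*

$$H(x_{k+1})\le H(x_k+d)+\|d\|_\Lambda^2. \tag{7}$$

**Proof.** Let $a_i^T$ and $b_j^T$ be the rows of $A$ and $B$. By the triangle inequality and (2),

$$|H(x_k+d)-J_k(d)|\le\sum_{i,j}W_{ij}|a_i^Tb_j|\le\sum_{i,j}W_{ij}\frac{\|a_i\|_2^2+\|b_j\|_2^2}{2}\le\tfrac12\|d\|_\Lambda^2 .$$

This is (6). Then $H(x_{k+1})\le F_k(d_k)\le F_k(d)$ gives (7). $\square$

The next result is Theorem 1 of [1]. It is not needed for stationarity.

**Theorem 1.** *The iterates (5) have the following properties:*

*(a) (Sufficient decrease) $H(x_k)-H(x_{k+1})\ge\frac12\|x_{k+1}-x_k\|_\Lambda^2$ for all $k$.*

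*(b) $x_{k+1}-x_k\to0$.*

*(c) $\{x_k\}$ is bounded, and so has accumulation points.*

**Proof.** Let $0<t<1$. Since $d_k$ minimizes $F_k$, and $J_k$ is convex with $J_k(0)=H(x_k)$,

$$J_k(d_k)+\tfrac12\|d_k\|_\Lambda^2\le F_k(td_k)\le tJ_k(d_k)+(1-t)H(x_k)+\tfrac{t^2}2\|d_k\|_\Lambda^2 .$$

Rearranging and dividing by $1-t$ gives $F_k(d_k)+\frac t2\|d_k\|_\Lambda^2\le H(x_k)$. As $H(x_{k+1})\le F_k(d_k)$, letting $t\uparrow1$ proves (a).

Since $H\ge0$, summing (a) gives $\sum_k\|d_k\|_\Lambda^2\le2H(x_0)$, hence (b). Finally, (c) follows from $\frac\lambda2(\|U_k\|_F^2+\|V_k\|_F^2)\le H(x_k)\le H(x_0)$. $\square$

We now prove the main theorem, using only (7) and the continuity of $H$.

**Theorem 2.** *Every accumulation point $x^*$ of $\{x_k\}$ is a stationary point of (1). More precisely,*

$$H(x^*)\le H(x^*+d)+\|d\|_\Lambda^2\qquad\text{for all } d. \tag{8}$$

**Proof.** Let $x_{k_j}\to x^*$. By (7) with $d=0$, the values $H(x_k)$ are non-increasing, so their limit is $H(x^*)$. Fixing $d$ and letting $k=k_j\to\infty$ in (7) therefore gives (8). Replacing $d$ by $\theta d$ in (8), we get

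$$\frac{H(x^*+\theta d)-H(x^*)}\theta\ge-\theta\|d\|_\Lambda^2\longrightarrow0\qquad(\theta\downarrow0).\qquad\square$$

## 5 COMPARISON AND DISCUSSION

The proof is complete, and nothing in this section is needed for it.

### 5.1 Comparison with Existing Proofs

Table 1 lists what each proof of stationarity needs for RMF-MM in addition to the bound (6), which all of them use.

**TABLE 1. Ingredients of the Proofs of Stationarity**

| Ingredient | [1] | [3, Thm. 1] | [4, Cor. 3.3] | Ours |
|---|---|---|---|---|
| Vanishing steps | yes | no | yes | no |
| Equal directional derivatives of surrogate and objective | yes | yes | no | no |
| Limit of surrogates or of their derivatives | yes | yes | no | no |
| Subdifferentials or Ekeland's principle | yes | no | yes | no |

The proof in [3] is already short, so the saving over it is smaller than that over [1] or [4]. It takes the limit first and removes the surrogate afterwards. This requires a surrogate at $x^*$, joint continuity of the surrogates, an optimality condition for the limiting surrogate, and a separate proposition to transfer that condition to $H$. We apply the upper bound in (6) first, and none of these steps arises.

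### 5.2 Directional Derivatives at the Iterates

Equation (38) of [1] asserts that $\nabla H(x_{k_j};d)\ge0$ for all $d$, and stationarity of $x^*$ is deduced from it. This intermediate assertion can fail, even asymptotically. The following example adapts one from [4, footnote 1] to RMF.

Take $m=n=r=1$, $M=W=1$, $0<\lambda<1$ and $\Lambda_u=\Lambda_v=w\ge1$. Suppose that $x_k=(z,z)$ with $1<z\le1+w^{-2}$. By symmetry and uniqueness, $d_k=(\delta,\delta)$, where $\delta$ minimizes

$$|1-z^2-2z\delta|+\lambda(z+\delta)^2+w^2\delta^2 .$$

At the kink $\delta=(1-z^2)/(2z)$, we have $-w^{-2}\le\delta<0$ and $1<z+\delta<z$. The derivative $2\lambda(z+\delta)+2w^2\delta$ of the smooth part thus lies in $[-2z,2z]$, so the kink is the minimizer.

Starting from such a point, we therefore have $x_k=(z_k,z_k)$ with $z_k>1$ and $z_{k+1}=(z_k+z_k^{-1})/2\downarrow1$. Hence

$$\nabla H\big(x_k;(-1,-1)\big)=-2(1+\lambda)z_k<-2\qquad\text{for all }k.$$

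The limit $(1,1)$ is nevertheless stationary by Theorem 2, whose proof takes limits of function values only.

### 5.3 Inexact Steps and Continuation

The implementation in [1] minimizes $F_k$ approximately and starts with weights smaller than (2). Theorem 2 extends to any sequence satisfying

$$H(x_{k+1})\le\min_dF_k(d)+\eta_k,\qquad \eta_k\ge0,\qquad \sum_k\eta_k<\infty. \tag{9}$$

Indeed, (7) then holds with $\eta_k$ added on the right. Taking $d=0$ shows that the non-negative sequence $H(x_k)+\sum_{l\ge k}\eta_l$ is non-increasing. So $H(x_k)\to H(x^*)$, and (8) follows as before.

Condition (9) covers subproblems solved with summable errors in value. It also covers any continuation phase of finite length, since finitely many $\eta_k$ may be arbitrarily large.

Finally, $\lambda>0$ was used only in Theorem 1(c). The other conclusions of Section 4 also hold for the unregularized model $\lambda=0$.

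## 6 CONCLUSION

In this paper, we gave an elementary proof of the convergence theorems for RMF-MM. By (7), one step of the algorithm does at least as well as any competing increment, up to the squared norm of that increment. This statement involves only the continuous function $H$. It therefore passes to accumulation points, where it implies stationarity.

## REFERENCES

Statement numbers in [3], [4] and [7] refer to the arXiv versions.

[1] Z. Lin, C. Xu, and H. Zha, "Robust matrix factorization by majorization minimization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 40, no. 1, pp. 208–220, 2018.

[2] C. Xu, Z. Lin, Z. Zhao, and H. Zha, "Relaxed majorization-minimization for non-smooth and non-convex optimization," in *Proc. AAAI Conf. Artif. Intell.*, 2016. arXiv:1511.08062.

[3] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optimization*, vol. 23, no. 2, pp. 1126–1153, 2013. arXiv:1209.2385.

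[4] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Nonsmooth optimization using Taylor-like models: Error bounds, convergence, and termination criteria," *Math. Program.*, vol. 185, pp. 357–383, 2021. arXiv:1610.03446.

[5] Q. Yao and J. T. Kwok, "Scalable robust matrix factorization with nonconvex loss," in *Proc. Advances Neural Inf. Process. Syst.*, 2018, pp. 5061–5070.

[6] Yu. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," *Optimization Methods Softw.*, vol. 22, no. 3, pp. 469–483, 2007.

[7] J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," *SIAM J. Optimization*, vol. 25, no. 2, pp. 829–855, 2015. arXiv:1402.4419.
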